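# Competing with the Clairvoyant Policy at Every Noise Level for MHR Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ boxes holds a nonnegative reward, drawn i.i.d. from an unknown distribution $\mathcal D$ and observed through independent Gaussian noise of known, box-dependent variance. Azizzadenesheli et al. showed that natural policies for choosing a box can be far worse than the clairvoyant policy, which knows $\mathcal D$, even when $\mathcal D$ has monotone hazard rate (MHR). They obtained a constant approximation when enough boxes have small noise.

We remove the noise condition for MHR distributions, and we handle all linear selection problems with nonnegative weights at once. We compute one score per box, using neither $\mathcal D$ nor the feasible set. Maximizing total score earns $\mathsf{Opt}-\tilde O(\mathsf{Opt}^{3/4})$, where $\mathsf{Opt}$ is the clairvoyant reward in units in which the mean reward and the largest weight are $1$. The bound, including its logarithmic factor, is independent of $n$ and of the noise levels, and the exponent $3/4$ is optimal. It yields a constant approximation to the clairvoyant policy on every MHR instance, and truthful pay-per-click auctions with the same guarantees. If MHR is relaxed to $\lambda$-regularity for any $\lambda\in(0,1)$, no constant approximation exists, even for choosing a single box.

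## 1 Introduction

Consider $n$ boxes with hidden rewards $x_1,\dots,x_n$, drawn i.i.d. from an unknown distribution $\mathcal D$. We observe $y_i=x_i+\epsilon_i$, where $\epsilon_i$ is centered Gaussian noise with known standard deviation $\sigma_i$, and must decide what to select. The model comes from ad auctions [BKMR12], where $x_i$ is a click-through rate and $y_i$ is a prediction of it. A clairvoyant policy would replace each $y_i$ by its posterior mean. What should replace $y_i$ when $\mathcal D$ is unknown?

Azizzadenesheli, Dang, Mehta, Psomas and Zhang [ADMPZ26] study the choice of a single box. They prove that rules of the form "maximize $y_i-c\sigma_i$" can lose a factor $\Omega(\log n)$ against the clairvoyant policy for an MHR distribution. Up to a constant, this is as bad as ignoring the observations. They also give threshold policies that compete with the prophet's reward $\mathbb E[\max_i X_i]$, provided that many boxes have small noise.

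With more noise, the prophet is out of reach even for the clairvoyant policy, although the observations may still be valuable. This leaves open whether a policy can compete with the clairvoyant one on *every* MHR instance. It also leaves open the motivating application, in which ads have different bids and several may be shown.

### 1.1 Our contribution

We answer both questions for MHR distributions. A selection problem is a compact set $P$ of nonnegative weight vectors, and choosing $a\in P$ earns $\sum_i a_ix_i$. Let $\mu$ be the mean of $\mathcal D$, let $B$ be the largest weight in $P$, and let $\mathsf{Opt}$ be the clairvoyant reward. Put $m=\mathsf{Opt}/(\mu B)$.

In Section 5 we construct scores that depend only on the observations, the noise levels and internal randomness. For every MHR distribution, all noise levels and every $P$, maximizing total score earns at least
$$\bigl(1-\tilde O(m^{-1/4})\bigr)\,\mathsf{Opt},$$
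where $\tilde O$ hides only constants and powers of $\log m$ (Theorem 3). In particular, the policy is asymptotically optimal for choosing a single box whenever the clairvoyant policy beats a random choice by a growing factor.

Ignoring the observations with probability $1/2$ turns this into a constant approximation on every MHR instance (Corollary 1). Hence, for MHR rewards, one prior-independent policy is within a constant of the prophet whenever any policy is. Since the scores do not depend on bids, they also give truthful auctions (Corollary 2).

Two negative results delimit the theorem. Section 3 shows that the relative loss $m^{-1/4}$ cannot be improved, even for uniform distributions and equal noise levels (Theorem 1). Section 4 shows that the constant approximation fails for $\lambda$-regular distributions, however close $\lambda$ is to the MHR endpoint $\lambda=0$ (Theorem 2).

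The main difficulty is that the selected boxes may lie at the edge of the data, where there are too few samples to estimate posterior means directly. The MHR property lets us extrapolate. It makes the cumulative hazard of an observation convex and analytic, with bounds that do not depend on $\mathcal D$. If its slope is large on the scale of the noise, a short step back reaches plentiful data, and we extrapolate from there. If its slope is small, the posterior mean changes little, in relative terms, across the edge.

Our constants are very large and we have not optimized them. Our policy also uses the values of the $\sigma_i$, whereas the threshold policies of [ADMPZ26] need only their order.

### 1.2 Related Work

Besides [BKMR12, ADMPZ26], the closest model is that of Mahdian, Mao and Wang [MMW22]. Their rewards are adversarial, and they approximate the optimal worst-case regret rather than the optimal reward for each distribution.

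Imitating a decision maker who knows the prior is the aim of empirical Bayes; see [Efr11]. Selection under unequal noise is studied in [GK23, CH22, Che22]. For example, Coey and Hung [CH22] bound the regret of selecting a fixed fraction of the boxes, with noise levels bounded away from zero and infinity. Gupta and Rusmevichientong [GR21] consider large linear programs and compete with the best policy in a given class. We know of no earlier regret bound against the clairvoyant policy that is uniform in the number of boxes, the noise levels and the feasible set.

Several of our tools are borrowed. Bounding a posterior quantity by optimizing within a confidence band is in the spirit of Ignatiadis and Wager [IW22]. Extrapolating an analytic function by a polynomial of suitably chosen degree is classical; see [DT19]. Chen and Wu [CW26] use polynomial approximation to control squared-error empirical Bayes regret. The truncated second moment argument in Lemma 6 comes from sparse mixture detection [Ing97, DJ04].

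## 2 Preliminaries

The rewards $X_i$ are i.i.d. from a distribution $\mathcal D$ on $[0,\infty)$, with mean $\mu\in(0,\infty)$ and survival function $\bar F(x)=\Pr[X>x]$. We observe $Y_i=X_i+\sigma_iZ_i$, with independent standard normals $Z_i$ and known $0\le\sigma_1\le\dots\le\sigma_n$. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$.

**Policies and benchmarks.** A selection problem is a compact set $P\subset[0,\infty)^n$ with $B=\max_{a\in P}\max_i a_i>0$. The *single-box problem* is the set of unit coordinate vectors. A policy sees $P$, the $\sigma_i$ and the $Y_i$, may randomize, and outputs $a\in P$.

Let $R_i=\mathbb E[X_i\mid Y_i]$ and $\mathbf R=(R_1,\dots,R_n)$. A policy earns $\mathbb E\langle a,\mathbf X\rangle=\mathbb E\langle a,\mathbf R\rangle$. The clairvoyant policy therefore earns
$$\mathsf{Opt}=\mathbb E\max_{a\in P}\langle a,\mathbf R\rangle\ \ge\ \mu B .$$
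The *regret* of a policy is $\mathsf{Opt}$ minus its expected reward.

Let $a(r)$ be the lexicographically largest maximizer of $\langle a,r\rangle$ over $P$. Adding two optimality inequalities gives $\langle a(r)-a(r'),r-r'\rangle\ge0$. Thus $a_i(r)$ is nondecreasing in $r_i$.

**Distributions.** We call $\mathcal D$ *MHR* if $\bar F$ is log-concave on $\mathbb R$. For $\lambda\in(0,1)$, we call it *$\lambda$-regular* if $\bar F^{-\lambda}$ is convex on $[0,\infty)$, with the value $+\infty$ allowed. For distributions with densities, these are the usual MHR condition and the $(1-\lambda)$-strong regularity of [CR14]. Both definitions also permit an atom at the top of the support.

### 2.1 Technical Lemmas

The proofs for this subsection are in Appendix A. For a single observation $Y=X+\sigma Z$ with $\sigma>0$, define
$$R(y)=\mathbb E[X\mid Y=y],\qquad Q(y)=\Pr[Y>y],\qquad \Lambda=-\ln Q,\qquad h=\Lambda'>0 .$$
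For every $\mathcal D$, the function $R$ is nondecreasing, because $R'(y)=\operatorname{Var}(X\mid Y=y)/\sigma^2$.

**Lemma 1.** *Let $\mathcal D$ be MHR with mean $1$.*

*(a) For every convex $f$, $\mathbb Ef(X)\le\int_0^\infty f(x)e^{-x}dx$.*

*(b) $R(y)\le1+\Lambda(y)$.*

*(c) Let $\theta=(|y|+1)/\sigma^2$. Then $R(y)\ge1-4\theta$. If $\theta\le1/4$, then also $R(y)\le1+6\theta$.*

The next lemma is the basis of our extrapolation.

**Lemma 2.** *Let $\mathcal D$ be MHR. Then $0\le\sigma^2h'\le1$. For every $y$ there is an expansion*
$$\Lambda(y+\sigma z/2)=\sum_{j\ge0}c_jz^j\quad(|z|<1),\qquad\text{with } |c_j|\le1\text{ for all }j\ge2 .$$
*Here $c_1=\sigma h(y)/2$ and $c_2=\sigma^2h'(y)/8$, and*
$$R(y)=y-\sigma^2h(y)+\frac{\sigma^2h'(y)}{h(y)}=y-2\sigma c_1+\frac{4\sigma c_2}{c_1}.\tag{1}$$

For an integer $d\ge2$, define the grid $\Gamma_d=\{-j/(256d^2):0\le j\le4d^2\}\subset[-1/64,0]$.

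**Lemma 3.** *Let $q(z)=\sum_jq_jz^j$ have real coefficients, with $|q_j|\le2$ for $j\ge2$. Let $64^{-d}\le\eta\le1$.*

*(a) If $|q|\le\eta$ on $\Gamma_d$, then $|q_1|+|q_2|\lesssim\eta\ln^4(e/\eta)$.*

*(b) If $|q|\le\eta$ on $\Gamma_d\cap[-1/64,-1/128]$, then $|q_1|+|q_2|\lesssim\eta^{1/2}$.*

## 3 Negative results for MHR distributions

**Theorem 1.** *For every integer $m\ge1$, there are a selection problem with $B=1$, a common noise level, and two uniform distributions of mean $1$ with the following property. Under both distributions $\mathsf{Opt}\in[m,2m]$, and every policy has regret at least $m^{3/4}/8000$ under one of them.*

The instance consists of $m$ auctions, each between two nearly equal bids. Whether a good observation should outweigh the lower bid depends on the variance of $\mathcal D$, which cannot be learned at this noise level.

*Proof.* Let $\sigma=10m^{1/4}$ and $\gamma=1/(10\sigma)$. There are $m$ pairs of boxes. From each pair we take either the first box, with weight $1$, or the second, with weight $1-\gamma$. Write $X=1+U$. Under $\mathcal D_0$, $U$ is uniform on $[-\gamma/4,\gamma/4]$. Under $\mathcal D_1$, it is uniform on $[-1,1]$. In both cases $m\le\mathsf{Opt}\le2m$.

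Let $U'$ be an independent copy of $U$. Under either distribution, the $\chi^2$-divergence of the observations from $\mathcal N(1,\sigma^2)^{\otimes2m}$ is
$$\bigl(\mathbb Ee^{UU'/\sigma^2}\bigr)^{2m}-1\le\cosh(\sigma^{-2})^{2m}-1\le e^{10^{-4}}-1 .$$
So the two laws of the observations are within total variation distance $0.02$.

Fix a pair. Let $\mathcal E$ be the event that its first observation is at most $1$ and its second is at least $1+\sigma$. Then $\Pr_0[\mathcal E]\ge\frac12\Pr[Z\ge1.001]\ge0.07$.

Under $\mathcal D_0$, all posterior means are within $\gamma/4$ of $1$, so taking the second box always loses at least $\gamma/2$. Under $\mathcal D_1$, we have $R(1)=1$ and
$$R(1+\sigma)-1=\frac{\mathbb E[U\sinh(U/\sigma)e^{-U^2/(2\sigma^2)}]}{\mathbb E[\cosh(U/\sigma)e^{-U^2/(2\sigma^2)}]}\ge\frac{e^{-1/200}}{3\sigma\cosh(0.1)}\ge\frac1{4\sigma}.$$
So on $\mathcal E$, taking the first box loses at least $(1-\gamma)(1+\frac1{4\sigma})-1\ge\gamma$.

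The regrets on this pair under $\mathcal D_0$ and $\mathcal D_1$ therefore sum to at least $\frac\gamma2(0.07-0.02)=\gamma/40$. Summing over pairs, one of the two distributions gives regret at least $m\gamma/80=m^{3/4}/8000$. ∎

## 4 Negative results beyond MHR distributions

**Theorem 2.** *For every $\lambda\in(0,1)$ and $c>0$, there are $n$, noise levels $\sigma_1,\dots,\sigma_n$, and finitely many $\lambda$-regular distributions such that every policy for the single-box problem earns less than $c\cdot\mathsf{Opt}$ under one of them.*

We use $G$ groups of boxes and $G$ distributions. Only group $j$ is useful under the $j$-th distribution, and the observations do not reveal $j$. In this section and Appendix B, implicit constants may depend on $\lambda$, and $o(1)$ refers to a parameter $T\to\infty$ with $G$ fixed.

Choose distinct $s_1,\dots,s_G\in[0,10^{-4}]$ and put
$$w_i=1+s_i,\qquad\tau_i=\frac{1+3s_i/8-s_i^2/2}{w_i},\qquad v_j=\frac34-2s_j,\qquad\psi_i(x)=w_i\Bigl(x\tau_i-\frac{x^2}2\Bigr).$$
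Each $\psi_i$ increases on $[0,3/4]$, with $\psi_i(1/2)\le0.38$ and $\psi_i(v_j)\ge0.465$. Expanding gives
$$\psi_i(v_j)=\psi_j(v_j)-v_j(s_i-s_j)^2/2.\tag{2}$$
Group $i$ has $n_i=\lceil1/\Pr[Z>\tau_i\sqrt{w_iT}]\rceil$ boxes, each with noise variance $1/(w_iT)$.

Let $\delta=\lambda/1000$, $x_0=e^{-2\delta T}$ and $p_j=e^{-(\psi_j(v_j)+\delta)T}$. Define $\mathcal D_j$ by
$$\bar F_j(x)=\Bigl(\max\bigl\{1+xe^{0.4\lambda T},\ (x-x_0)p_j^{-\lambda}\bigr\}\Bigr)^{-1/\lambda}\qquad(0\le x<v_j),$$
and $\bar F_j(x)=0$ for $x\ge v_j$. A maximum of affine functions is convex, so $\mathcal D_j$ is $\lambda$-regular. For large $T$,
$$\bar F_j(x_0)\le e^{-0.39T},\qquad\bar F_j(2x_0)\le e^{-0.46T},\qquad p_j\le\Pr[X=v_j]\le\bar F_j(1/2)\lesssim p_j.\tag{3}$$
The following lemmas are proved in Appendix B.

**Lemma 4.** *Under $\mathcal D_j$, $\mathsf{Opt}\gtrsim e^{-\delta T}$.*

**Lemma 5.** *Fix $K\ge0$. A policy that chooses from group $j$ with probability $q$ under $\mathcal D_j$ earns $\lesssim e^{-\delta T}\bigl(qe^K+e^{-K/5}+o(1)\bigr)$.*

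**Lemma 6.** *There is a law that is within total variation distance $o(1)$ of the law of the observations under every $\mathcal D_j$.*

*Proof of Theorem 2.* Under the law from Lemma 6, a given policy chooses some group $j$ with probability at most $1/G$. Under $\mathcal D_j$, this probability is at most $1/G+o(1)$. By Lemmas 4 and 5 with $K=\frac12\ln G$, the policy earns a fraction $O(G^{-1/10})+o(1)$ of $\mathsf{Opt}$. This bound is uniform over policies. Take $G$ large, and then $T$ large. ∎

## 5 A scoring algorithm for every selection problem

Our policy, $\mathsf{Score}$, computes scores $\mathbf S=(S_1,\dots,S_n)$ and outputs a maximizer of $\langle a,\mathbf S\rangle$ over $P$. The scores depend on neither $\mathcal D$ nor $P$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every MHR distribution, every $n$, all noise levels and every selection problem, the regret of $\mathsf{Score}$ is at most*
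$$C\,\mu B\;m^{3/4}\ln^C(em),\qquad\text{where }m=\frac{\mathsf{Opt}}{\mu B}.$$

Let $\mathsf{MixedScore}$ use the scores $\mathbf S$ with probability $1/2$, and the scores $(1,\dots,1)$ otherwise.

**Corollary 1.** *There is an absolute constant $c>0$ such that $\mathsf{MixedScore}$ earns at least $c\cdot\mathsf{Opt}$ for every MHR distribution, all noise levels and every selection problem.*

*Proof.* If $m$ exceeds a suitable constant $m_0$, then $\mathsf{Score}$ earns at least $\mathsf{Opt}/2$. Otherwise, the constant scores earn at least $\mu B\ge\mathsf{Opt}/m_0$. ∎

In a pay-per-click auction, the seller chooses exposures $a$ from a compact subset of $[0,1]^n$. Advertiser $i$ receives $a_ix_i$ clicks in expectation and has a fixed private value per click.

**Corollary 2.** *For click-through rates drawn i.i.d. from an unknown MHR distribution, the guarantees of Theorem 3 and Corollary 1 are each attained, for welfare, by a truthful and individually rational pay-per-click auction.*

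*Proof.* Given bids $b$, maximize $\sum_ib_iS_ia_i$, using the scores of the respective policy. This is that policy on the selection problem with weights $b_ia_i$. The scores are nonnegative and independent of the bids, so the exposure $a_i(b)$ is nondecreasing in $b_i$.

When $a_i(b)>0$, charge Myerson's price [Mye81] of $b_i-a_i(b)^{-1}\int_0^{b_i}a_i(t,b_{-i})\,dt$ per click. An advertiser with value $v$ then has utility
$$x_i\Bigl[(v-b_i)a_i(b)+\int_0^{b_i}a_i(t,b_{-i})\,dt\Bigr].$$
This is maximized at $b_i=v$, where it is nonnegative. ∎

### 5.1 The scores

The score $S_i$ is a lower confidence bound on $R_i/\mu$. Let $k=i-1$ and $\sigma=\sigma_i$. If $k<k_0$, set $S_i=0$. Here $k_0$ is an absolute constant, large enough for the estimates below. Otherwise, draw fresh standard normals $\xi_j$ and form
$$W_j=Y_j+\sqrt{\sigma^2-\sigma_j^2}\;\xi_j\qquad(j\le k).$$
These are $k$ i.i.d. copies of $Y_i$, independent of $Y_i$. Put
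$$\ell=\ln k,\qquad\kappa=\ell/\sqrt k,\qquad d=\lceil\ell\rceil,\qquad N_0=\lceil\ell^{5/4}\rceil .$$

1. **Mean.** Let $\bar W$ be the sample mean and $\bar\mu=(\bar W+\kappa\sigma)/(1-\kappa)$. If $\bar\mu\le0$, use the score function $s\equiv0$. Otherwise, if $\sigma=0$, use $s(y)=y/\bar\mu$, clipped to $[0,k]$. In all other cases, continue.

2. **Confidence band.** Let $\hat Q(y)$ be the fraction of the $W_j$ that exceed $y$, and let $\beta(q)=4\sqrt{q(1-q)\ell/k}+4\ell/k$. Let $J(y)$ be the set of numbers within $1/k$ of $-\ln q$ for some $q\in(0,1]$ with $|\hat Q(y)-q|\le\beta(q)$. This is an interval, because $\beta$ is concave.

3. **Local bound.** Call $p(z)=\sum_{j=0}^dp_jz^j$ *feasible at $y$* if $|p_j|\le1$ for $j\ge2$, and $p(z)\in J(y+\sigma z/2)$ for all $z\in\Gamma_d$. Over the feasible polynomials, let $p_1^+=\sup p_1$ and $p_2^-=\max\{0,\inf p_2\}$. In analogy with (1), set
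$$L(y)=y-2\sigma p_1^++4\sigma p_2^-/p_1^+ .$$
If no polynomial is feasible, or $p_1^+\notin(0,\infty)$, set $L(y)=0$.

4. **Score function.** Let $W^*$ be the $N_0$-th largest $W_j$. Let $s(y)$ be the following number, clipped to $[0,k]$:
$$\max\Bigl\{\frac{L(y)}{\bar\mu},\ \ \frac{L(\min\{y,W^*\})}{\bar\mu},\ \ 1-\frac{4\bar\mu(|y|+\bar\mu)}{\sigma^2}\Bigr\}.\tag{4}$$

Finally, set $S_i=s(Y_i)$. Each score requires at most four linear programs, with $O(\log n)$ variables and $O(\log^2n)$ constraints.

### 5.2 The error of one score

Scaling all observations and noise levels by a common factor leaves the scores unchanged. We may therefore assume $\mu=1$. Fix a box with $k\ge k_0$. For $\sigma>0$, define
$$N(y)=kQ(y),\qquad\eta(y)=\sqrt{\frac{(1-Q(y))\,\ell}{N(y)}}+\frac{\ell}{N(y)} .$$
Thus $N(y)$ is the expected number of samples above $y$, and $N(Y)$ is uniform on $(0,k)$. The function $\eta$ is increasing and at least $\ell/k$.

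The next lemma follows from standard concentration bounds; see Appendix C.

**Lemma 7.** *There is an event $\mathcal E$, determined by the $W_j$ and of probability at least $1-k^{-3}$, on which $1\le\bar\mu\le1+3\kappa(1+\sigma)$. If $\sigma>0$, the following also hold on $\mathcal E$:*

- *$\Lambda(y)\in J(y)$ for all $y$, with a margin of $1/k$ on each side.*
- *$J(y)$ has length $\lesssim\eta(y)$ whenever $N(y)\ge N_0/2$.*
- *$N_0/2\le N(W^*)\le2N_0$.*

**Lemma 8.** *Let $\sigma>0$. On $\mathcal E$, we have $L\le R$ everywhere. Moreover:*

*(a) If $N(y)\ge N_0/2$, then $R(y)-L(y)\lesssim(\sigma+1/h(y))\,\eta(y)\ln^8(e/\eta(y))$.*

*(b) If $y^-=y-\sigma/256$ satisfies $N(y^-)\ge N_0/2$, then $R(y)-L(y)\lesssim(\sigma+1/h(y))\,\eta(y^-)^{1/3}$.*

*Proof.* Truncating the expansion of Lemma 2 at degree $d$ changes it by at most $64^{-d}\le1/k$ on $\Gamma_d$. The truncation is therefore feasible, so $p_1^+\ge c_1>0$ and $0\le p_2^-\le c_2$. By (1) and $R\ge0$, we get $L\le R$.

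Let $p$ be feasible. At each $z\in\Gamma_d$, both $p(z)$ and $\Lambda(y+\sigma z/2)$ lie in $J(y+\sigma z/2)$. Applying Lemma 3 to their difference gives $p_1^+-c_1\le\omega$ and $c_2-p_2^-\le\omega$, where
$$\omega=C\eta(y)\ln^4(e/\eta(y))\ \text{ in case (a)},\qquad\omega=C\eta(y^-)^{1/2}\ \text{ in case (b)}.$$
The relevant value of $\eta$ lies between $\ell/k$ and $O(\ell^{-1/8})$. So Lemma 3 does apply, and $1/k\le\omega\le1$.

We claim that $c_2\lesssim(c_1+\omega)\ln^4(e/\omega)$. This is clear if $c_1+\omega\ge1$. Otherwise, since $\Lambda$ is convex and increasing, $0\le\sum_{j\ge2}c_jz^j\le c_1|z|$ on $\Gamma_d$. Lemma 3(a) with $\eta=c_1+\omega$ then proves the claim.

Consequently,
$$\frac{c_2}{c_1}-\frac{p_2^-}{p_1^+}=\frac{c_2-p_2^-}{p_1^+}+\frac{c_2}{c_1}\cdot\frac{p_1^+-c_1}{p_1^+}\le\frac{\omega}{c_1}\Bigl(1+\frac{c_2}{c_1+\omega}\Bigr)\lesssim\frac{\omega\ln^4(e/\omega)}{c_1}.$$
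Since $\sigma/c_1=2/h(y)$, we obtain $R(y)-L(y)\lesssim(\sigma+1/h(y))\,\omega\ln^4(e/\omega)$. Substituting $\omega$ gives both parts. ∎

We next bound the error of the score by a deterministic function $\Delta$. If $\sigma=0$, then $R(y)=y$, and we set $\Delta(y)=3\kappa y+y\mathbf 1\{y>k\}$ for $y\ge0$. If $\sigma>0$, let
$$I=\{y:\ 1-Q(y)\ge1/k,\ \ N(y)\ge\ell^{-3}\},\qquad N_1=\exp(\ell^{1/8}/5000).$$
For large $k$ we have $2N_0\le N_1\le\sqrt k$. With $C$ a large absolute constant, define $\Delta$ as follows.

| Region | Condition on $y$ | $\Delta(y)$ |
|---|---|---|
| Outside | $y\notin I$ | $R$ |
| Bulk | $y\in I,\ N\ge N_1$ | $C\ell^8\,(kQ(1-Q))^{-1/4}$ |
| Steep edge | $y\in I,\ N<N_1,\ \sigma h>\ell^{1/8}$ | $C\ell^3\exp(-\ell^{1/8}/4200)$ |
| Flat edge | $y\in I,\ N<N_1,\ \sigma h\le\ell^{1/8}$ | $CR\,\ell^{-7/8}\min\{1,N_0/N\}^{3/8}$ |

**Lemma 9.** *On $\mathcal E$, we have $0\le R-s\le\Delta$.*

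*Proof.* For $\sigma=0$, this follows from $1\le\bar\mu\le1+3\kappa$. Let $\sigma>0$. By Lemmas 1(c) and 8 and the monotonicity of $R$, each term of (4) is at most $R(y)$. Thus $0\le s\le R$, which also settles the case $y\notin I$.

**Estimates on $I$.** Let $y\in I$. Lemma 1(b) gives $R(y)\lesssim\ell$, so the clipping at $k$ is inactive. Lemma 1(a) gives $\Pr[X>4\ell]\le2k^{-2}$, and so $y\le4\ell+3\sigma\sqrt\ell$. Since $X\ge0$, we have $\Lambda(-3\sigma\sqrt\ell)\le2k^{-9/2}\le\Lambda(y)/2$. Hence $y>-3\sigma\sqrt\ell$ and $|y|\lesssim(1+\sigma)\ell$. By convexity of $\Lambda$,
$$\frac1{h(y)}\le\frac{2(y+3\sigma\sqrt\ell)}{\Lambda(y)}.\tag{5}$$

For $y'\in\{y,\min\{y,W^*\}\}$, the first two terms of (4) give
$$R(y)-s(y)\le R(y)-L(y')+3\kappa(1+\sigma)R(y).\tag{6}$$

For the third term, let $\bar\theta=\bar\mu(|y|+\bar\mu)/\sigma^2$. If $\bar\theta\le1/4$, then $R-s\le10\bar\theta$ by Lemma 1(c). Otherwise, $R-s\le R\lesssim\ell\bar\theta$. For $\sigma\ge1$ we have $\bar\theta\lesssim\ell(1/\sigma+\kappa)$, and therefore
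$$R(y)-s(y)\lesssim\ell^2(1/\sigma+\kappa).\tag{7}$$

Together, (6) and (7) remove the dependence on $\sigma$. For $y\in I$ and $t\ge k^{-1/2}$,
$$R(y)-L(y)\lesssim(1+\sigma)t\quad\Longrightarrow\quad R(y)-s(y)\lesssim\ell^3\sqrt t.\tag{8}$$
Indeed, if $t\ge1$, use $R\lesssim\ell$. If $t<1$, use (6) when $\sigma\le t^{-1/2}$, and (7) otherwise.

**Bulk.** Let $M=kQ(1-Q)$, which is at least $1/2$. By (5) and $\Lambda\ge1-Q$, we have $\sigma+1/h\lesssim(1+\sigma)\ell/(1-Q)$. Also,
$$\frac{\eta}{1-Q}=\sqrt{\frac\ell M}+\frac\ell M\lesssim\ell M^{-1/2}.$$
Lemma 8(a) gives $R-L\lesssim(1+\sigma)\ell^{10}M^{-1/2}$. Now apply (8).

**Steep edge.** Here $1/h(y)\le\sigma$. Since $\sigma^2h'\le1$, we have $\sigma h\ge\ell^{1/8}-1$ throughout $[y^-,y]$. So, for large $k$,
$$N(y^-)\ge\ell^{-3}\exp\bigl((\ell^{1/8}-1)/256\bigr)\ge\exp(\ell^{1/8}/300),$$
and $\eta(y^-)\le\exp(-\ell^{1/8}/700)$. Apply Lemma 8(b), and then (8) with $t=\exp(-\ell^{1/8}/2100)$.

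**Flat edge.** Let $y'=\min\{y,W^*\}$. Then $\max\{N(y),N_0/2\}\le N(y')\le N_1$. In particular, $y'\in I$ and $\Lambda(y')\ge\ell/2$. Put $u=\sigma h(y')\le\ell^{1/8}$. By (1), $y'\le R(y')+\sigma u\le R(y)+\sigma u$. Substituting this and $\sigma=u/h(y')$ into (5) gives
$$\frac1{h(y')}\le\frac{4R(y)}\ell+\frac{4u^2+12u\sqrt\ell}{\ell}\cdot\frac1{h(y')}.$$
The coefficient of $1/h(y')$ on the right is at most $1/2$ for large $k$. Hence
$$1/h(y')\le8R(y)/\ell,\qquad\sigma\le8R(y)\,\ell^{-7/8}.$$

We now bound three quantities by a constant times $H=R(y)\ell^{-7/8}\min\{1,N_0/N(y)\}^{3/8}$.

First, $\eta(y')\lesssim\min\{1,N_0/N(y)\}^{1/2}$ and $\eta\ln^8(e/\eta)\lesssim\eta^{3/4}$. So Lemma 8(a) gives $R(y')-L(y')\lesssim H$.

Second, $R(y)-R(y')$ is zero unless $y'=W^*<y$. In that case $\ell^{-3}\le N(y)\le N(y')\le2N_0$, and Lemma 2 gives
$$R(y)-R(y')\le y-y'+\frac1{h(y)}\le\frac{\Lambda(y)-\Lambda(y')+1}{h(y')}\lesssim\frac{R(y)\ln\ell}\ell\lesssim H .$$

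Third, $\sigma\lesssim\ell^{1/8}$, so $\kappa(1+\sigma)R(y)\lesssim R(y)\ell^2/\sqrt k\lesssim H$, using $N(y)\le\sqrt k$.

Adding the three bounds in (6) completes the proof. ∎

### 5.3 Summing the errors

The expected errors are not summable over all boxes. However, an underestimate matters only when the clairvoyant policy selects the box. We charge a small multiple of that policy's reward, and show that what remains is summable.

**Lemma 10.** *For every $\varepsilon\in(0,1]$, there are numbers $\rho_k(\varepsilon)\ge0$, independent of $\mathcal D$ and $\sigma$, such that*
$$\sum_{k\ge k_0}\rho_k(\varepsilon)\lesssim\varepsilon^{-3}\ln^{O(1)}(e/\varepsilon)$$
*and, for every nondecreasing function $\alpha$ with values in $[0,1]$,*
$$\mathbb E[\alpha(Y)\Delta(Y)]\le4\varepsilon\,\mathbb E[\alpha(Y)R(Y)]+\rho_k(\varepsilon).$$

*Proof.* We take $\rho_k(\varepsilon)$ to be the sum of the remainders found below.

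If $\sigma=0$, then $\mathbb EX^3\le6$ gives $\mathbb E[\alpha\Delta]\le\varepsilon\mathbb E[\alpha R]+(3\kappa-\varepsilon)_++6/k^2$. These remainders sum to $O(\varepsilon^{-1}\ln^2(e/\varepsilon))$.

Let $\sigma>0$. Since $\alpha$ and $R$ are both nondecreasing, $\mathbb E[\alpha R]\ge\mathbb E\alpha\cdot\mathbb ER=\mathbb E\alpha$.

**Below the median of $Y$.** Here $\alpha\le2\mathbb E\alpha$, by monotonicity. The outside region has probability $1/k$, and $R\le2$ on it. All other points are in the bulk. Since $Q(Y)$ is uniform, $\mathbb E[\Delta;\,Q>1/2]\le C'\ell^8k^{-1/4}$ for a constant $C'$. Therefore
$$\mathbb E[\alpha\Delta;\,Q>1/2]\le2\varepsilon\,\mathbb E\alpha+2(C'\ell^8k^{-1/4}-\varepsilon)_+ .$$
The last term vanishes unless $k\lesssim\varepsilon^{-4}\ln^{32}(e/\varepsilon)$, so its sum is $O(\varepsilon^{-3}\ln^{32}(e/\varepsilon))$.

**Above the median.** We use $\alpha\Delta\le\varepsilon\alpha(1+R)+(\Delta-\varepsilon(1+R))_+$. The terms proportional to $\varepsilon$ in the two halves total at most $4\varepsilon\mathbb E[\alpha R]$. It remains to bound the expectation of the positive part on each region.

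- *Outside.* By Lemma 1(b), the contribution is at most $\int_0^{1/(k\ell^3)}(1-\ln q)\,dq\lesssim1/(k\ell^2)$.

- *Bulk.* Here $\Delta\lesssim\ell^8N^{-1/4}$, and $N\ge N_1$ implies $\ell\lesssim(\ln N)^8$. So $\Delta>\varepsilon$ forces both $N\lesssim\varepsilon^{-4}\ln^{O(1)}(e/\varepsilon)$ and $\ell\lesssim\ln^8(e/\varepsilon)$. Integrating against $dN/k$ gives $\lesssim\varepsilon^{-3}\ln^{O(1)}(e/\varepsilon)/k$. The sum of $1/k$ over the values of $k$ that can contribute is $O(\ln^8(e/\varepsilon))$.

- *Steep edge.* The contribution is $\lesssim(N_1/k)\,\ell^3\exp(-\ell^{1/8}/4200)\lesssim1/(k\ell^2)$.

- *Flat edge.* Since $R\lesssim\ell$,
$$(\Delta-\varepsilon R)_+\le\frac{\Delta^4}{(\varepsilon R)^3}\lesssim\varepsilon^{-3}\ell^{-5/2}\min\{1,N_0/N\}^{3/2}.$$
Integrating against $dN/k$ gives $\lesssim\varepsilon^{-3}\ell^{-5/2}N_0/k\lesssim\varepsilon^{-3}/(k\ell^{5/4})$.

The lemma follows because $\sum_k1/(k\ln^{5/4}k)$ converges. ∎

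*Proof of Theorem 3.* Normalize $\mu=B=1$, so that $\mathsf{Opt}=m\ge1$. Let $a^*=a(\mathbf R)$, and let $\hat a$ be the output of $\mathsf{Score}$. Since $\langle\hat a,\mathbf S\rangle\ge\langle a^*,\mathbf S\rangle$,
$$\langle a^*-\hat a,\mathbf R\rangle\le\sum_ia_i^*(R_i-S_i)_++\sum_i(S_i-R_i)_+ .$$
The first $k_0$ boxes contribute at most $k_0$ in expectation.

Consider a box $i$ with $k=i-1\ge k_0$, and its event $\mathcal E$ and function $\Delta$. Lemma 9 and $S_i\le k$ give $\mathbb E(S_i-R_i)_+\le k^{-2}$. Since $\mathcal E$ is independent of $Y_i$, Lemma 9 also gives
$$\mathbb E[a_i^*(R_i-S_i)_+]\le\mathbb E[a_i^*\Delta(Y_i)]+k^{-3}.$$

The function $\alpha(y)=\mathbb E[a_i^*\mid Y_i=y]$ is nondecreasing, because $a_i(\mathbf R)$ is nondecreasing in $R_i$ and the other posterior means are independent of $Y_i$. By Lemma 10,
$$\mathbb E[a_i^*\Delta(Y_i)]\le4\varepsilon\,\mathbb E[a_i^*R_i]+\rho_k(\varepsilon).$$
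Summing over $i$, the regret is at most $4\varepsilon m+O\bigl(\varepsilon^{-3}\ln^{O(1)}(e/\varepsilon)\bigr)$. Take $\varepsilon=m^{-1/4}$. ∎

## References

[ADMPZ26] K. Azizzadenesheli, T. Dang, A. Mehta, A. Psomas, Q. Zhang. Reward selection with noisy observations. *ALT*, PMLR 313, 2026. arXiv:2307.05953.

[BKMR12] E. Bax, A. Kuratti, P. McAfee, J. Romero. Comparing predicted prices in auctions for online advertising. *Int. J. Industrial Organization*, 2012.

[BP96] R. Barlow, F. Proschan. *Mathematical Theory of Reliability*. SIAM, 1996.

[CH22] D. Coey, K. Hung. Empirical Bayes selection for value maximization. arXiv:2210.03905.

[Che22] J. Chen. Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

[CR14] R. Cole, T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.

[CW26] J. Chen, Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

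[DJ04] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.

[DT19] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.

[Efr11] B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.

[GK23] J. Gu, R. Koenker. Invidious comparisons: ranking and selection as compound decisions. *Econometrica*, 2023.

[GR21] V. Gupta, P. Rusmevichientong. Small-data, large-scale linear optimization with uncertain objectives. *Management Science*, 2021.

[Ing97] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.

[IW22] N. Ignatiadis, S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. *JASA*, 2022.

[MMW22] M. Mahdian, J. Mao, K. Wang. Regret minimization with noisy observations. arXiv:2207.09435.

[Mye81] R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.

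[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[Riv90] T. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

## A Proofs missing from Section 2.1

*Proof of Lemma 1.* (a) This is classical [BP96]. The function $-\ln\bar F$ is convex and vanishes at $0$. So $\bar F(x)-e^{-x}$ changes sign at most once on $[0,\infty)$, from positive to negative. Its integral is zero, and hence $\mathbb E(X-t)_+\le e^{-t}$ for all $t\ge0$. Together with equality of the means, this gives the comparison for all convex functions.

(b) By monotonicity of $R$, for every $t\ge0$,
$$Q(y)R(y)\le\mathbb E[X;\,Y>y]\le tQ(y)+e^{-t}.$$
Take $t=\Lambda(y)$.

(c) We have $R(y)=\mathbb E[Xe^V]/\mathbb E[e^V]$, where $V=(Xy-X^2/2)/\sigma^2$. Suppose $\theta\le1/4$. Using $1+V\le e^V\le e^{\theta X}$ and part (a),
$$1-\theta\le\mathbb Ee^V\le(1-\theta)^{-1},\qquad1-3\theta\le\mathbb E[Xe^V]\le(1-\theta)^{-2}.$$
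Thus $1-4\theta\le R(y)\le(1-\theta)^{-3}\le1+6\theta$. For $\theta>1/4$, the lower bound is trivial. ∎

*Proof of Lemma 2.* The density of $Y$ is $g=hQ$. Tweedie's formula $R=y+\sigma^2g'/g$ [Efr11] gives (1).

For the rest, rescale so that $\sigma=1$, and let $\phi$ be the standard normal density. We have $Q=\bar F*\phi$. A convolution of log-concave functions is log-concave [Pré73], so $h'\ge0$.

Fix $y$. Draw $\xi$ from the density $\bar F(x)\phi(y-x)/Q(y)$ on $\mathbb R$. Then $Q(y+w)=Q(y)e^{-w^2/2}\,\mathbb Ee^{w(\xi-y)}$. Differentiating at $w=0$ gives $\mathbb E\xi=y-h(y)$. So, with $V=\xi-\mathbb E\xi$,
$$\Lambda(y+w)=\Lambda(y)+h(y)w+w^2/2-\ln\mathbb Ee^{wV}.$$
In particular, $h'(y)=1-\operatorname{Var}V\le1$.

Convexity of $\Lambda$ gives $\mathbb Ee^{wV}\le e^{w^2/2}$ for real $w$. For complex $w$ with $|w|\le1/2$, it follows that
$$|\mathbb Ee^{wV}-1|\le\mathbb E\bigl[e^{|V|/2}-1-|V|/2\bigr]\le\mathbb E\bigl[e^{V/2}+e^{-V/2}-2\bigr]\le2(e^{1/8}-1)<0.27 .$$
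Hence $w^2/2-\ln\mathbb Ee^{wV}$ is analytic on this disc, with modulus below $1$. Cauchy's estimate in the variable $z=2w$ gives $|c_j|\le1$ for $j\ge2$. ∎

*Proof of Lemma 3.* We use two classical facts about a real polynomial $p$ of degree at most $r$ [Riv90].

- Markov's inequality: on an interval of length $l$, $\sup|p'|\le(2r^2/l)\sup|p|$.
- If $|p|\le1$ on $[-1,1]$, then $|p(x)|\le(x+\sqrt{x^2-1})^r$ for $x\ge1$.

Let $r=\max\{2,\lceil\log_{64}(1/\eta)\rceil\}\le d$, and let $p$ be the truncation of $q$ at degree $r$. On $[-1/64,0]$ we have $|p-q|\le64^{-r}\le\eta$. So $|p|\le2\eta$ at the given grid points.

These points span an interval of length $l\ge1/128$, and every point of it is within $l/(4d^2)$ of one of them. By Markov's inequality, $\sup|p|\le2\eta+\frac12\sup|p|$ on this interval. Thus $\sup|p|\le4\eta$ there.

In case (a), two more applications of Markov's inequality give $|q_1|+|q_2|\lesssim r^4\eta$.

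In case (b), the increasing affine map from $[-1/64,-1/128]$ onto $[-1,1]$ sends $0$ to $3$. So $|p|\le4\eta\,6^r\lesssim\eta^{0.56}$ on $[-1/64,0]$. Markov's inequality gives $|q_1|+|q_2|\lesssim r^4\eta^{0.56}\lesssim\eta^{1/2}$. ∎

## B Proofs missing from Section 4

For a box in group $i$, let $\phi_x$ be the density of the observation given reward $x$. Then
$$\phi_x(y)/\phi_0(y)=e^{Tw_i(xy-x^2/2)},$$
which equals $e^{T\psi_i(x)}$ at $y=\tau_i$. For $t\ge1$, the tail $\Pr[Z>t]$ is within constant factors of $e^{-t^2/2}/t$. Hence $n_i\lesssim\sqrt T\,e^{Tw_i\tau_i^2/2}$. Also, for $x\in[0,3/4]$ and $K\ge0$,
$$n_i\Pr[Y>\tau_i+K/T\mid X=x]\lesssim e^{T\psi_i(x)-K/5}.\tag{9}$$

*Proof of Lemma 4.* Consider a box of group $j$ with observation $\tau_j$. Its posterior mean is $\mathbb E[Xe^{T\psi_j(X)}]/\mathbb E[e^{T\psi_j(X)}]$. By (3), the numerator is at least $v_je^{-\delta T}$. The denominator is at most
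$$e^{T\psi_j(x_0)}+e^{-0.39T}e^{0.38T}+O(e^{-\delta T})=1+o(1).$$
With probability at least $1-1/e$, some observation in group $j$ exceeds $\tau_j$. The lemma follows from the monotonicity of the posterior mean. ∎

*Proof of Lemma 5.* Let $(x_1,x_2]\subset(x_0,3/4]$ have mass $\pi$ under $\mathcal D_j$, and consider a box in group $i$. For $x\in(x_1,x_2]$ and $x'\in[0,x_0]$, the ratio $\phi_x(y)/\phi_{x'}(y)$ increases in $y$. For $y\le\tau_i+K/T$, it is therefore at most $e^{T\psi_i(x_2)+K}$. Since $\Pr[X\le x_0]\ge1/2$, the posterior probability of $(x_1,x_2]$ at such $y$ is at most $2\pi e^{T\psi_i(x_2)+K}$.

For larger observations, use (9) and a union bound. Let $q_i$ be the probability that the policy chooses from group $i$. The probability that it chooses a box of group $i$ whose reward lies in $(x_1,x_2]$ is then
$$\lesssim\pi e^{T\psi_i(x_2)}\bigl(q_ie^K+e^{-K/5}\bigr).$$

For the interval $(2x_0,1/2]$, the prefactor $\pi e^{T\psi_i(x_2)}$ is at most $e^{-0.08T}=o(e^{-\delta T})$. For $(1/2,v_j]$, it is $O(e^{-\delta T})$ if $i=j$, and $o(e^{-\delta T})$ if $i\ne j$, by (2). Rewards of at most $2x_0$ contribute $o(e^{-\delta T})$. Since all rewards are below $1$, summing these bounds proves the lemma. ∎

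*Proof of Lemma 6.* Let $\mathcal D_0$ be the law of $\min\{X,x_0\}$ for $X\sim\mathcal D_j$. It does not depend on $j$. Fix a group $i$, and let $g$ and $g_0$ be the densities of one observation under $\mathcal D_j$ and $\mathcal D_0$. Squared Hellinger distance is subadditive over independent coordinates, so it suffices to show that
$$n_i\int(\sqrt g-\sqrt{g_0})^2=o(1).$$

The range $y<-2$ contributes at most $2n_ie^{-2T}=o(1)$. On $y\ge-2$ we have $g_0\ge\phi_0/2$ for large $T$, because $Tx_0\to0$.

We have $g-g_0=\int_{x>x_0}(\phi_x-\phi_{x_0})\,d\mathcal D_j(x)$. By (3), $|g-g_0|\le f_1+f_2$, where:

- $f_1$ is a mixture of the $\phi_x$ with $x\in[0,1/2]$, of total mass at most $2e^{-0.39T}$;
- $f_2$ is a mixture of the $\phi_x$ with $x\in(1/2,v_j]$, of total mass $O(p_j)$.

Since $(\sqrt g-\sqrt{g_0})^2\le\min\{|g-g_0|,(g-g_0)^2/g_0\}$, on $y\ge-2$ we get
$$(\sqrt g-\sqrt{g_0})^2\lesssim f_2\mathbf 1\{y>\tau_i\}+\frac{f_1^2}{\phi_0}+\frac{f_2^2}{\phi_0}\mathbf 1\{y\le\tau_i\}.$$

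Integrate and multiply by $n_i$. The first term gives $O(e^{-\delta T})$, by (9) and (2). For the other two, use Jensen's inequality and the identity $\phi_x^2/\phi_0=e^{Tw_ix^2}\phi_{2x}$. The second term gives $\lesssim n_ie^{-0.78T}e^{Tw_i/4}=o(1)$. In the third we have $2x>1\ge\tau_i$, so it gives
$$\lesssim n_i\,p_j^2\sup_{1/2<x\le v_j}e^{Tw_i(x^2-(2x-\tau_i)^2/2)}\lesssim\sqrt T\,p_j^2\,e^{2T\psi_i(v_j)}\le\sqrt T\,e^{-2\delta T}=o(1).\qquad∎$$

## C Proofs missing from Section 5

*Proof of Lemma 7.* By Lemma 1(a), for $|t|\le1/2$,
$$\mathbb Ee^{t(W_1-1)}\le\frac{e^{-t}}{1-t}\,e^{t^2\sigma^2/2}\le e^{t^2(1+\sigma)^2}.$$
Chernoff's bound with $t=\pm\kappa/(2(1+\sigma))$ shows that $|\bar W-1|\le\kappa(1+\sigma)$, except with probability $2e^{-\ell^2/4}$. Since $\kappa\le1/3$, this gives the bounds on $\bar\mu$.

Let $\sigma>0$. Apply Bernstein's inequality at the $k-1$ points where $Q\in\{1/k,\dots,(k-1)/k\}$. Except with probability $2k^{-4}$, all of them satisfy
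$$|\hat Q-Q|\le\sqrt{10\,Q(1-Q)\ell/k}+10\ell/(3k).$$
Both $Q$ and $\hat Q$ are monotone, so passing to an arbitrary $y$ adds at most $(1+\sqrt{10\ell})/k$. For large $k$, it follows that $|\hat Q-Q|\le\beta(Q)$ everywhere.

Let $\mathcal E$ be the event that these bounds hold and, if $\sigma>0$, that the $W_j$ are distinct. Its probability is at least $1-k^{-3}$. The first listed property is immediate.

Suppose $|\hat Q(y)-q|\le\beta(q)$. Since $q(1-q)\le Q(1-Q)+|q-Q|$,
$$|q-Q|\le2\beta(Q)+4\sqrt{|q-Q|\,\ell/k}\le2\beta(Q)+\tfrac12|q-Q|+8\ell/k .$$
Hence $|q-Q|\le8\beta(Q)=32\,\eta(y)Q$. If $N(y)\ge N_0/2$, then $\eta(y)\lesssim\ell^{-1/8}$, so $|\ln q-\ln Q|\lesssim\eta(y)$. As $\eta\ge1/k$, the second property follows.

Finally, $k\hat Q(W^*)=N_0-1$, so $|N(W^*)-N_0+1|\le4\sqrt{N(W^*)\ell}+4\ell$. Since $N_0/\ell\to\infty$, this gives $N_0/2\le N(W^*)\le2N_0$ for large $k$. ∎
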